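\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\hg}{\widehat{\mathbf{g}}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
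\newcommand{\tf}{\tilde f}
\newcommand{\alg}{\textsc{Block-SONATA}}

\begin{document}
\title{A Short Convergence Proof for Distributed Optimization via Block Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\alg{}, due to Notarnicola, Sun, Scutari and Notarstefano, minimizes a smooth nonconvex sum-utility plus a difference-of-convex regularizer over a directed network. Each agent optimizes, differentiates and transmits one block of variables per iteration. We give a short, self-contained proof of its convergence theorem. One push-sum estimate bounds the cumulative squared errors of the algorithm by its cumulative squared steps. A one-step descent inequality absorbs these errors, and a local argument shows that every limit point is stationary. The proof needs neither bounded gradients nor square-summable step-sizes, and it also covers small constant step-sizes.
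\end{abstract}

\section{Introduction}

A network of $N$ agents has to solve
\begin{equation}\label{P}\tag{P}
\underset{\bx\in\KK}{\text{minimize}}\quad
U(\bx)\triangleq\sum_{i=1}^N f_i(\bx)+\sum_{\ell=1}^B\big(r_\ell^+(\bx_\ell)-r_\ell^-(\bx_\ell)\big),
\qquad \KK\triangleq\KK_1\times\dots\times\KK_B .
\end{equation}
Here $\bx$ consists of $B$ blocks $\bx_\ell\in\real^d$, the smooth function $f_i$ is private to agent $i$, and the regularizers and constraints are common knowledge. In \alg{} \cite{source}, each agent works on a single block per iteration, chosen without coordination. The main theorem of \cite{source} asserts that the agents reach consensus, that their average stays bounded, and that all its limit points are stationary.

A proof must overcome two difficulties: (i) the agents' gradient estimates suffer from disagreement, tracking lag and outdated blocks, and these errors feed back into the iterates; (ii) an iteration yields descent only in the selected blocks, and with a vanishing weight, whereas the theorem concerns every block of every limit point.

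The proof is omitted in \cite{source}. The closest analysis we know is in the appendix of the journal paper \cite{journal}, whose basic algorithm, like that of \cite{cdc}, has convex regularizers and refreshes all gradient blocks. That analysis assumes bounded gradients and imports the perturbed push-sum estimate of \cite{pushsum}. It then follows the route of \cite{flexa,next}.\footnote{The outline that follows, and the attribution of \eqref{V} below, rest on our recollection of that appendix.} Local solutions are compared with exact best-response maps, whose Lipschitz and fixed-point properties are required. Descent is accumulated over windows of iterations. Finally, a best-response residual is shown to have lower limit zero, and a separate oscillation argument, as in \cite{bt}, treats its upper limit. For methods without blocks, unbounded gradients and constant step-sizes are handled in \cite{sonata,asy} through Lyapunov functions that include the consensus and tracking errors.

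The proof below needs no a priori bound on the trackers or search directions, no best-response map, and no passage from a lower to an upper limit. For (i), we show that all errors lie in one class of sequences that is closed under sums, delays and push-sum. Outdated gradients then cost a single inequality. For (ii), we show that every limit point is approached along windows in which all search directions vanish, and we pass to the limit in the subproblems that one agent actually solves. Only elementary calculus and convexity are taken as known.

Several ingredients are borrowed. Weighted averages are standard for push-sum \cite{pushsum,sonata}, and Lemma~\ref{lem} is a summed version of the estimates in those papers, proved here by Doeblin's classical contraction argument. Bounding cumulative errors by cumulative steps is an idea of \cite{xu}, related to the small-gain analysis of \cite{diging}. The weighting of the regularizer in \eqref{V} follows \cite{journal}. The argument for \eqref{mass} is a local form of the observation behind \cite{bt} that covering a fixed distance uses up a fixed amount of step-size.

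\section{Problem Setup}

\begin{assumption}[On Problem \eqref{P}]\label{a:P}
\begin{enumerate}
\item Each $\KK_\ell$ is nonempty, closed and convex.
\item The functions $f_i$ and $r_\ell^-$ have Lipschitz gradients on $\KK$ and $\KK_\ell$, respectively.
\item Each $r_\ell^+$ is convex and continuous on $\KK_\ell$.
\item $U$ is coercive on $\KK$.
\end{enumerate}
\end{assumption}

These conditions follow from those of \cite{source}. There, the gradients are also bounded, $r_\ell^-$ is convex, and $r_\ell^+$ has bounded subgradients and is therefore Lipschitz.

Write $F(\bx)\triangleq\sum_i f_i(\bx)-\sum_\ell r_\ell^-(\bx_\ell)$ for the smooth part of $U$, and let $L$ be a common Lipschitz constant of $\nabla F$, the $\nabla f_i$ and the $\nabla r_\ell^-$. A point $\bx^*\in\KK$ is \emph{stationary} if, for every $\ell$,
\begin{equation}\label{stat}
\nabla_\ell F(\bx^*)^\top(\bxi-\bx_\ell^*)+r_\ell^+(\bxi)-r_\ell^+(\bx_\ell^*)\ge0
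\qquad\forall\,\bxi\in\KK_\ell .
\end{equation}

\noindent\emph{On the communication network:} Messages travel along the edges of a strongly connected digraph $\GG$ on $\{1,\dots,N\}$. The set $\NN_i$ consists of $i$ and its in-neighbors.

\section{Algorithmic Design}

We first recall the communication protocol of \cite{source} and prove the one estimate we need about it. We then state the algorithm and the theorem.

\subsection{Average signal tracking via block communications}

At iteration $t\ge0$, agent $j$ selects a block $\ell_j^t$ and transmits only that block. Agent $i$ therefore obtains block $\ell$ from the agents in
$\NN_{i,\ell}^t\triangleq\{j\in\NN_i:\ell_j^t=\ell\}\cup\{i\}$.
Let $\GG_\ell^t$ be the digraph with edges $(j,i)$, $j\in\NN_{i,\ell}^t$.

\begin{assumption}[On the weights]\label{a:A}
Each matrix $\bA_\ell^t=[a_{ij\ell}^t]_{ij}$ is column stochastic. Its entries satisfy $a_{ij\ell}^t\ge\vartheta>0$ if $j\in\NN_{i,\ell}^t$, and $a_{ij\ell}^t=0$ otherwise.
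\end{assumption}

\begin{assumption}[On the block graphs]\label{a:T}
There is an integer $T\ge1$ such that, for each $\ell$, the union of any $T$ consecutive graphs $\GG_\ell^t$ is strongly connected.
\end{assumption}

If $N\ge2$, each agent has an edge to another agent in every such union. Hence
\begin{equation}\label{cyc}
\text{every agent selects every block within any $T$ consecutive iterations.}
\end{equation}
If $N=1$, Assumption~\ref{a:T} is void, and we take \eqref{cyc} from the essentially cyclic rule that \cite{source} prescribes for the algorithm.

Fix a block and drop its index. The push-sum recursion with inputs $\bu_j^t\in\real^d$ is
\begin{equation}\label{ps}
\bphi^0=\one,\qquad \bphi^{t+1}=\bA^t\bphi^t,\qquad
\phi_i^{t+1}\bz_i^{t+1}=\sum_j a_{ij}^t\big(\phi_j^t\bz_j^t+\bu_j^{t+1}\big).
\end{equation}
Put $\bar\bz^t\triangleq\frac1N\sum_i\phi_i^t\bz_i^t$, $M\triangleq NT$ and $\delta\triangleq\vartheta^M$.

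\begin{lemma}\label{lem}
Under Assumptions \ref{a:A} and \ref{a:T}, the following hold.

(a) $\sum_i\phi_i^t=N$, $\ \delta\le\phi_i^t\le N$, and $\bar\bz^{t+1}=\bar\bz^t+\frac1N\sum_j\bu_j^{t+1}$.

(b) There are $C$, depending only on $N,T,\vartheta$, and $C_0$, independent of $n$, such that
\[
\sum_{t=0}^n\|\bz_i^t-\bar\bz^t\|^2\le C_0+C\sum_{t=1}^n\sum_j\|\bu_j^t\|^2
\qquad\text{for all $i$ and $n$.}
\]
\end{lemma}

\begin{IEEEproof}
We claim that all entries of $\bP=\bA^{t+M-1}\cdots\bA^t$ are at least $\delta$. Consider the support of column $j$ of $\bA^{t+k}\cdots\bA^t$ as $k$ grows. It contains $j$ and never shrinks, because the diagonals are positive. Until it is full, it gains an element every $T$ steps, because an edge of the union graph leaves it. So every entry of $\bP$ is positive, and hence at least $\vartheta^M$.

(a) The two identities follow by summing \eqref{ps} over $i$. The bound $\phi_i^t\ge\delta$ follows from the claim if $t\ge M$, and from $\phi_i^t\ge\vartheta^t$ if $t<M$.

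(b) Working coordinatewise, assume $d=1$. The vector $\bw^t$ with entries $\phi_i^t(z_i^t-\bar z^t)$ satisfies
\[
\one^\top\bw^t=0,\qquad
\bw^{t+1}=\bA^t\Big(\bw^t+\Big[\bu^{t+1}-\frac{\one^\top\bu^{t+1}}{N}\,\bphi^t\Big]\Big).
\]
The bracket has $1$-norm at most $2\|\bu^{t+1}\|_1$, and $\bA^t$ does not increase the $1$-norm. On zero-sum vectors, $\bP$ acts as $\bP-\delta\one\one^\top$. This matrix is nonnegative with column sums $1-\alpha$, where $\alpha\triangleq N\delta\in(0,1]$. Thus, for $t\ge M$,
\[
\|\bw^t\|_1\le(1-\alpha)\|\bw^{t-M}\|_1+\beta^t,
\qquad \beta^t\triangleq2\sum_{k=0}^{M-1}\|\bu^{t-k}\|_1 .
\]
Convexity of the square gives $\|\bw^t\|_1^2\le(1-\alpha)\|\bw^{t-M}\|_1^2+(\beta^t)^2/\alpha$. Summing over $M\le t\le n$ and applying Cauchy--Schwarz to $\beta^t$, we get
\[
\alpha\sum_{t=0}^n\|\bw^t\|_1^2\le\sum_{t=0}^{M-1}\|\bw^t\|_1^2+\frac{4M^2N}{\alpha}\sum_{t=1}^n\|\bu^t\|^2 .
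\]
This proves (b), since $|z_i^t-\bar z^t|\le\|\bw^t\|_1/\delta$.
\end{IEEEproof}

\subsection{\alg{} and its convergence}

Agent $i$ stores a copy $\bx_{(i)}^t$ of the variables, a gradient tracker $\by_{(i)}^t$, and a table $\hg_i^t$ of its latest block gradients. A second subscript denotes a block. Initially $\bx_{(i)}^0\in\KK$, $\phi_{(i,\ell)}^0=1$ and $\by_{(i)}^0=\hg_i^0=\nabla f_i(\bx_{(i)}^0)$.

\smallskip
\noindent\emph{Local optimization:} For $\ell=\ell_i^t$, agent $i$ uses a surrogate $\tf_{i,\ell}$ of $f_i$ to compute
\begin{align}
\bc_i^t&=N\by_{(i,\ell)}^t-\nabla_\ell f_i(\bx_{(i)}^t)-\nabla r_\ell^-(\bx_{(i,\ell)}^t),\label{c}\\
\tx_i^t&=\operatorname*{argmin}_{\bxi\in\KK_\ell}\ \tf_{i,\ell}(\bxi;\bx_{(i)}^t)+(\bc_i^t)^\top\bxi+r_\ell^+(\bxi).\label{sub}
\end{align}
Set $\bDel_{(i,\ell)}^t=\tx_i^t-\bx_{(i,\ell)}^t$ for this block and $\bDel_{(i,\ell)}^t=\mathbf 0$ for the others. For every block, set $\bv_{(i,\ell)}^t=\bx_{(i,\ell)}^t+\gamma^t\bDel_{(i,\ell)}^t$.

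\smallskip
\noindent\emph{Blockwise consensus/gradient tracking:} For every $\ell$,
\begin{align}
\phi_{(i,\ell)}^{t+1}&=\sum_j a_{ij\ell}^t\phi_{(j,\ell)}^t,\qquad
\phi_{(i,\ell)}^{t+1}\bx_{(i,\ell)}^{t+1}=\sum_j a_{ij\ell}^t\phi_{(j,\ell)}^t\bv_{(j,\ell)}^t,\label{x}\\
\hg_{i,\ell}^{t+1}&=\begin{cases}\nabla_\ell f_i(\bx_{(i)}^{t+1})&\text{if }\ell=\ell_i^{t+1},\\ \hg_{i,\ell}^t&\text{otherwise,}\end{cases}\label{g}\\
\phi_{(i,\ell)}^{t+1}\by_{(i,\ell)}^{t+1}&=\sum_j a_{ij\ell}^t\big(\phi_{(j,\ell)}^t\by_{(j,\ell)}^t+\hg_{j,\ell}^{t+1}-\hg_{j,\ell}^t\big).\label{y}
\end{align}

\begin{assumption}[On the surrogate functions]\label{a:f}
Let $\nabla\tf_{i,\ell}$ be the gradient of $\tf_{i,\ell}:\KK_\ell\times\KK\to\real$ in its first argument.
\begin{enumerate}
\item $\tf_{i,\ell}(\cdot\,;\bx)$ is $\tau$-strongly convex on $\KK_\ell$, with $\tau>0$ independent of $\bx$.
\item $\nabla\tf_{i,\ell}(\bx_\ell;\bx)=\nabla_\ell f_i(\bx)$ for $\bx\in\KK$.
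\item $\nabla\tf_{i,\ell}(\bxi;\cdot)$ is Lipschitz on $\KK$, with a constant independent of $\bxi$.
\end{enumerate}
\end{assumption}

\begin{assumption}[On the step-size]\label{a:gamma}
The sequence $\gamma^t\in(0,1]$ is nonincreasing, and $\sum_t\gamma^t=\infty$.
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions \ref{a:P}, \ref{a:A}, \ref{a:T}, \ref{a:f} and \ref{a:gamma} hold, and put $\bar\bx^t\triangleq\frac1N\sum_i\bx_{(i)}^t$. There is $\bar\gamma>0$, depending only on $N,B,T,\vartheta,L,\tau$, such that $\lim_t\gamma^t<\bar\gamma$ implies:

\noindent(i) \texttt{consensus}: $\|\bx_{(i)}^t-\bar\bx^t\|\to0$ for every $i$;

\noindent(ii) \texttt{convergence}: $\{\bar\bx^t\}$ is bounded, and all its limit points are stationary for \eqref{P}.
\end{theorem}

\begin{remark}
This contains the main theorem of \cite{source}, whose step-sizes satisfy Assumption~\ref{a:gamma} and $\sum_t(\gamma^t)^2<\infty$, so that $\lim_t\gamma^t=0$. That paper also requires $\gamma^t/\eta\le\gamma^{t+1}$ for some $\eta\in(0,1)$, evidently a misprint for the condition $\eta\gamma^t\le\gamma^{t+1}$ of \cite{cdc}. We use no lower bound on $\gamma^{t+1}/\gamma^t$.
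\end{remark}

\section{Convergence Analysis}

This section proves Theorem~\ref{thm}. Let $\bDel^t$ stack all the $\bDel_{(i,\ell)}^t$, and let $\bs^t$ be the weighted average with blocks
\[
\bs_\ell^t\triangleq\frac1N\sum_i\phi_{(i,\ell)}^t\bx_{(i,\ell)}^t .
\]
The blocks of $\bx_{(i)}^t$ and $\bs^t$ are convex combinations of feasible blocks, so these vectors lie in $\KK$.

Both \eqref{x} and \eqref{y} are instances of \eqref{ps}. Their inputs $\bu_j^{t+1}$ are $\gamma^t\phi_{(j,\ell)}^t\bDel_{(j,\ell)}^t$ and $\hg_{j,\ell}^{t+1}-\hg_{j,\ell}^t$, respectively. Lemma~\ref{lem}(a) and the initialization give
\begin{equation}\label{avg}
\bs_\ell^{t+1}-\bs_\ell^t=\frac{\gamma^t}{N}\sum_i\phi_{(i,\ell)}^t\bDel_{(i,\ell)}^t,
\qquad
\sum_i\phi_{(i,\ell)}^t\by_{(i,\ell)}^t=\sum_i\hg_{i,\ell}^t .
\end{equation}
By convexity of the squared norm, the first identity implies
\begin{equation}\label{move}
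\|\bs^{t+1}-\bs^t\|\le\gamma^t\|\bDel^t\| .
\end{equation}

\subsection{The steps control the errors}

From now on, $C$ denotes a positive constant depending only on $N,B,T,\vartheta,L$, and $C_0$ denotes a constant that may depend on the run but not on $n$. Call a sequence $\{\mathbf h^t\}$ \emph{controlled} if, for some such constants,
\[
\sum_{t\le n}\|\mathbf h^t\|^2\le C_0+C\sum_{t\le n}\big(\gamma^t\|\bDel^t\|\big)^2\qquad\text{for all }n .
\]
Finitely many initial terms do not affect this property. It is preserved by sums, by delays, by multiplication by a constant $C$, and by passing to a sequence of smaller norm. We apply these rules to the three sources of error.

\smallskip
\noindent\emph{Disagreement.} The sequence $\bs^t-\bs^{t-1}$ is controlled by \eqref{move}. The sequence $\bx_{(i)}^t-\bs^t$ is controlled by Lemma~\ref{lem}(b) applied to \eqref{x}.

\smallskip
\noindent\emph{Outdated blocks.} For $t\ge T$, \eqref{cyc} and \eqref{g} show that $\hg_{i,\ell}^t=\nabla_\ell f_i(\bx_{(i)}^{t-k})$ for some $0\le k<T$. Hence
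\[
\|\hg_{i,\ell}^t-\nabla_\ell f_i(\bs^t)\|\le
L\sum_{k=0}^{T-1}\Big(\|\bx_{(i)}^{t-k}-\bs^{t-k}\|+\|\bs^{t-k}-\bs^{t-k-1}\|\Big),
\]
and $\hg_{i,\ell}^t-\nabla_\ell f_i(\bs^t)$ is controlled.

\smallskip
\noindent\emph{Tracking.} Subtract from this last sequence its delay by one step, and add the controlled sequence $\nabla_\ell f_i(\bs^t)-\nabla_\ell f_i(\bs^{t-1})$. The result, $\hg_{i,\ell}^t-\hg_{i,\ell}^{t-1}$, is controlled. Lemma~\ref{lem}(b) applied to \eqref{y}, together with \eqref{avg}, now shows that $N\by_{(i,\ell)}^t-\sum_j\hg_{j,\ell}^t$ is controlled.

\smallskip
The total gradient error of agent $i$ in block $\ell$ is
\begin{align}
\be_{(i,\ell)}^t&\triangleq N\by_{(i,\ell)}^t-\nabla r_\ell^-(\bx_{(i,\ell)}^t)-\nabla_\ell F(\bs^t)\label{e}\\
&=\Big[N\by_{(i,\ell)}^t-\sum_j\hg_{j,\ell}^t\Big]
+\sum_j\Big[\hg_{j,\ell}^t-\nabla_\ell f_j(\bs^t)\Big]
+\Big[\nabla r_\ell^-(\bs_\ell^t)-\nabla r_\ell^-(\bx_{(i,\ell)}^t)\Big].\notag
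\end{align}
Each bracket is controlled, and so is the vector $\be^t$ that stacks these errors.

\subsection{Descent and consensus}

For $\ell=\ell_i^t$, the first-order optimality condition of \eqref{sub} is
\begin{equation}\label{oc}
\big(\nabla\tf_{i,\ell}(\tx_i^t;\bx_{(i)}^t)+\bc_i^t\big)^\top(\bxi-\tx_i^t)+r_\ell^+(\bxi)-r_\ell^+(\tx_i^t)\ge0
\qquad\forall\,\bxi\in\KK_\ell .
\end{equation}
By Assumption~\ref{a:f}(2), \eqref{c} and \eqref{e}, we have $\nabla\tf_{i,\ell}(\bx_{(i,\ell)}^t;\bx_{(i)}^t)+\bc_i^t=\nabla_\ell F(\bs^t)+\be_{(i,\ell)}^t$. Taking $\bxi=\bx_{(i,\ell)}^t$ in \eqref{oc} and using strong convexity, we obtain
\begin{equation}\label{dir}
\big(\nabla_\ell F(\bs^t)+\be_{(i,\ell)}^t\big)^\top\bDel_{(i,\ell)}^t
+r_\ell^+(\bx_{(i,\ell)}^t+\bDel_{(i,\ell)}^t)-r_\ell^+(\bx_{(i,\ell)}^t)
\le-\tau\|\bDel_{(i,\ell)}^t\|^2 .
\end{equation}
This also holds for $\ell\ne\ell_i^t$, where both sides vanish. Define
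\begin{equation}\label{V}
V^t\triangleq F(\bs^t)+\frac1N\sum_{i,\ell}\phi_{(i,\ell)}^t\,r_\ell^+(\bx_{(i,\ell)}^t).
\end{equation}
Jensen's inequality gives $V^t\ge U(\bs^t)$. Together with \eqref{x} and column stochasticity, it also gives
\begin{align*}
\sum_i\phi_{(i,\ell)}^{t+1}r_\ell^+(\bx_{(i,\ell)}^{t+1})
&\le\sum_i\phi_{(i,\ell)}^t r_\ell^+(\bv_{(i,\ell)}^t)\\
&\le\sum_i\phi_{(i,\ell)}^t\Big[(1-\gamma^t)\,r_\ell^+(\bx_{(i,\ell)}^t)+\gamma^t r_\ell^+(\bx_{(i,\ell)}^t+\bDel_{(i,\ell)}^t)\Big].
\end{align*}
Since $\nabla F$ is $L$-Lipschitz on the convex set $\KK$, \eqref{avg} and \eqref{move} yield
\[
F(\bs^{t+1})\le F(\bs^t)+\frac{\gamma^t}{N}\sum_{i,\ell}\phi_{(i,\ell)}^t\nabla_\ell F(\bs^t)^\top\bDel_{(i,\ell)}^t+\frac L2\big(\gamma^t\|\bDel^t\|\big)^2 .
\]
Combine the last two displays with \eqref{dir}. Then use $\delta\le\phi_{(i,\ell)}^t\le N$ and $ab\le(a^2+b^2)/2$:
\begin{align*}
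V^{t+1}-V^t
&\le-\frac{\gamma^t}{N}\sum_{i,\ell}\phi_{(i,\ell)}^t\Big(\tau\|\bDel_{(i,\ell)}^t\|^2+(\be_{(i,\ell)}^t)^\top\bDel_{(i,\ell)}^t\Big)+\frac L2\big(\gamma^t\|\bDel^t\|\big)^2\\
&\le-\frac{\tau\delta}{N}\gamma^t\|\bDel^t\|^2+\frac12\|\be^t\|^2+\frac{L+1}{2}\big(\gamma^t\|\bDel^t\|\big)^2 .
\end{align*}
Because $\be^t$ is controlled, summing over $t\le n$ gives
\begin{equation}\label{key}
U(\bs^{n+1})+\sum_{t=0}^n\Big(\frac{\tau\delta}{N}-C\gamma^t\Big)\gamma^t\|\bDel^t\|^2\le C_0
\qquad\text{for all }n .
\end{equation}

With this $C$, set $\bar\gamma\triangleq\tau\delta/(NC)$. If $\lim_t\gamma^t<\bar\gamma$, the factor in parentheses has a positive limit. Then $U(\bs^t)$ is bounded above, so $\{\bs^t\}$ is bounded by coercivity. Being continuous and coercive, $U$ is also bounded below on $\KK$, and \eqref{key} gives
\begin{equation}\label{sum}
\sum_t\gamma^t\|\bDel^t\|^2<\infty .
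\end{equation}
As $\gamma^t\le1$, every controlled sequence is therefore square summable. In particular,
\begin{equation}\label{zero}
\bs^t-\bs^{t-1}\to\mathbf 0,\qquad \bx_{(i)}^t-\bs^t\to\mathbf 0,\qquad \be^t\to\mathbf 0 .
\end{equation}
Hence $\bar\bx^t-\bs^t\to\mathbf 0$. This proves (i), and shows that $\{\bar\bx^t\}$ is bounded and has the same limit points as $\{\bs^t\}$.

\subsection{Stationarity of the limit points}

Let $\bx^*\in\KK$ be a limit point of $\{\bs^t\}$. Fix $\varepsilon>0$ and put $H\triangleq\{t:\|\bs^t-\bx^*\|<\varepsilon\}$. We claim that
\begin{equation}\label{mass}
\sum_{t\in H}\gamma^t=\infty .
\end{equation}
Suppose not. By \eqref{move}, $\|\bs^{t+1}-\bs^t\|\le\gamma^t+\gamma^t\|\bDel^t\|^2$, so by \eqref{sum} these increments are summable over $H$. Since $\bx^*$ is a limit point, some $t_0$ satisfies
\[
\|\bs^{t_0}-\bx^*\|+\sum_{t\in H,\ t\ge t_0}\|\bs^{t+1}-\bs^t\|<\varepsilon .
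\]
By induction and the triangle inequality, $H$ contains every $t\ge t_0$. This contradicts $\sum_t\gamma^t=\infty$ and proves \eqref{mass}.

Put $W^t\triangleq\sum_{k=0}^{T-1}\|\bDel^{t-k}\|^2$. As the step-sizes are nonincreasing,
\[
\sum_{t\ge T}\gamma^tW^t\le T\sum_t\gamma^t\|\bDel^t\|^2<\infty .
\]
In view of \eqref{mass}, $W^t<\varepsilon$ for infinitely many $t\in H$. Since $\varepsilon$ is arbitrary, there are times $t_m\to\infty$ with $\bs^{t_m}\to\bx^*$ and $W^{t_m}\to0$.

Fix a block $\ell$. By \eqref{cyc}, agent $1$ selects it at some time $t_m'\in(t_m-T,t_m]$. Along $t=t_m'$ we have $\bDel^t\to\mathbf 0$, so \eqref{zero}, \eqref{c} and \eqref{e} give
\[
\bs^t\to\bx^*,\qquad \bx_{(1)}^t\to\bx^*,\qquad \tx_1^t\to\bx_\ell^*,\qquad
\bc_1^t\to\bc^*\triangleq\nabla_\ell F(\bx^*)-\nabla_\ell f_1(\bx^*).
\]
Let $q(\bxi)\triangleq\tf_{1,\ell}(\bxi;\bx^*)+(\bc^*)^\top\bxi$. By Assumption~\ref{a:f}(3), along these times
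\[
\nabla\tf_{1,\ell}(\tx_1^t;\bx_{(1)}^t)+\bc_1^t=\nabla q(\tx_1^t)+o(1).
\]
For each fixed $\bxi\in\KK_\ell$, \eqref{oc} and the convexity of $q$ therefore imply
\[
q(\bxi)+r_\ell^+(\bxi)\ge q(\tx_1^t)+r_\ell^+(\tx_1^t)-o(1).
\]
By continuity, $\bx_\ell^*$ minimizes $q+r_\ell^+$ over $\KK_\ell$. Assumption~\ref{a:f}(2) gives $\nabla q(\bx_\ell^*)=\nabla_\ell F(\bx^*)$, so the first-order condition for this minimum is exactly \eqref{stat}. As $\ell$ was arbitrary, $\bx^*$ is stationary. This completes the proof of Theorem~\ref{thm}.\hfill$\blacksquare$

\section{Conclusion}

The convergence theorem for \alg{} follows from one push-sum lemma, the summed descent inequality \eqref{key}, and the local property \eqref{mass}. The argument covers the algorithm of \cite{source} in full, with difference-of-convex regularizers, general surrogates and one block gradient per iteration. It also shows that the boundedness assumptions on gradients and subgradients can be dropped, and that any nonincreasing, nonsummable step-size sequence in $(0,1]$ with a small enough limit is admissible.

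\end{document}
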